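# The Price of a Fixed Dictionary in Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares non-Gaussian component analysis finds a hidden subspace without iteration, from sample averages of functions that are fixed in advance. We determine how accurate any asymptotically linear estimator of this kind can be with $m$ functions in dimension $d$. The data have identity covariance, and the signal is one-dimensional with a known even density whose logarithm is Lipschitz. The sample size $n$ tends to infinity before $d$.

For power-law tails and $m=d^{\tau d^{1/3}}$, the best dictionary retains, in the limit, exactly the Fisher information at frequencies up to $2\tau^{3/4}$. For the Student $t_5$ signal, the optimal efficiency tends to $1-\exp(-4\sqrt3\,\tau^{3/4})$. For the same signal and $m=d^\ell$ with any fixed $\ell\ge5$, the optimal squared error has order $d^{5/4}/n$, whereas two passes with $O(d^2)$ averages achieve $4(d-1)/n$.

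## 1 Introduction

Non-Gaussian component analysis (NGCA) reduces dimension by discarding the directions that contain only Gaussian noise (Blanchard et al., 2006). Its first algorithms adapt their test functions to the data, through FastICA iterations or repeated updates of a metric (Kawanabe et al., 2007).

Sasaki, Niu and Sugiyama (2016) removed this adaptation. Their *least-squares NGCA* (LSNGCA) fits the log-density gradient in a fixed basis and performs one eigenvalue decomposition. They proved convergence to its population version at the parametric rate $n^{-1/2}$. The constant in this rate depends on the dimension and on the basis. One may therefore hope that a better basis of moderate size would make a non-iterative method as accurate as an iterative one.

We show that this fails already for the Student $t_5$ signal, and we find the dictionary size that is needed. We consider all asymptotically linear estimators built from $m$ fixed functions, with $n\to\infty$ before $d\to\infty$. For a one-dimensional signal with an even, log-Lipschitz density, there are three results.

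- For power-law tails, we find the exact limit of the optimal risk when $m=d^{\tau d^{1/3}}$.
- Under a further condition on the moments, we find the order of the optimal risk all the way from polynomial size to this scale. For suitable signals, every dictionary of polynomial size loses an arbitrarily large power of $d$.
- For $m=d^\alpha$ with non-integer $\alpha>2$, truncated monomials retain as much information in the limit as any dictionary.

The lower bounds permit arbitrary measurable functions and allow the estimator to know the signal density and the covariance. The matching constructions use this knowledge.

Section 2 states the problem and reviews earlier work. Section 3 defines the estimators, and Section 4 gives the theorems. Section 5 evaluates them for particular signals, Section 6 applies them to LSNGCA, and Section 7 concludes. The main proofs are in the appendices.

## 2 Review of Existing Results

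### 2.1 Problem Setting

We observe independent copies $x_1,\dots,x_n$ of $x=sv+z\in\mathbb R^d$. Here $v$ is an unknown unit vector, $s$ has density $p$, and $z$ is an independent standard Gaussian vector in $v^\perp$. Let $\phi$ be the standard normal density and $f=p/\phi$. The law $P_v$ of $x$ has density $f(v^\top x)$ with respect to $N(0,I_d)$. We always assume:

**(A)** The density $p$ is even and positive with variance one, and $\log p$ is Lipschitz.

This implies that $p$ is bounded and $\inf f>0$. Two of the theorems also assume:

**(B)** $p(s)\asymp(1+|s|)^{-\kappa}$ for some $\kappa>3$.

Put
$$\nu(s)=\frac{p'(s)}{p(s)}+s,\qquad \lambda=\int\nu^2p>0 .$$
Then $|\nu(s)|\le C(1+|s|)$. The model is continuously differentiable in quadratic mean. Its score in a unit direction $u\perp v$ is
$$S_{v,u}(x)=\nu(v^\top x)\,u^\top x,$$
with Fisher information $\lambda$. Throughout, $c$ and $C$ are positive constants that do not depend on $d$ or on the dictionary.

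### 2.2 Least-Squares NGCA

LSNGCA estimates the matrix $E[(g(x)+x)(g(x)+x)^\top]$, where $g$ is the log-density gradient. In our setting this matrix is $\lambda vv^\top$. After whitening, the $j$-th coordinate of $g$ is fitted by regularized least squares in the span of $b$ derivatives $\psi_{1j},\dots,\psi_{bj}$ of Gaussian kernels, centered at sample points.

Theorem 1 of Sasaki et al. (2016) keeps the basis fixed and lets $n\to\infty$. It bounds the distance to the leading eigenspace of $\Gamma^*$, the population matrix of the fitted model. We use the same asymptotic regime, but measure the distance to the true direction.

### 2.3 Lower Bounds and Moment Methods

Statistical query lower bounds for NGCA (Diakonikolas et al., 2017, 2023) and memory lower bounds (Dudeja and Hsu, 2024) concern the sample size at which recovery first becomes possible. They impose no restriction as $n\to\infty$.

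The Fisher information in a finite-dimensional function space, and especially in a space of polynomials, was studied by Kagan (1976) and Jarrett (1984). Optimally weighted moment matching attains it (Hansen, 1982). Balanov et al. (2026) study the efficiency of moment matching at low signal-to-noise ratio. Sheehan and Davies (2021) study the sketch size needed for recovery in independent component analysis.

The closest techniques are dimension lower bounds for regression on fixed features (Kamath et al., 2020; Ghorbani et al., 2021; Wang, 2026), whose trace argument we borrow. Conditioning on $\|x\|$ and expanding in spherical harmonics follows Joshi et al. (2025). In Gaussian single-index regression, the error is measured under one input law, and polynomially many features approximate a fixed link to any fixed accuracy. In NGCA the law itself moves with $v$, and its tails lead to a different answer. We know of no earlier superpolynomial lower bound on the number of moments needed for constant efficiency at a fixed signal density.

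## 3 Fixed-Dictionary Estimators

### 3.1 Definition and Risk

A *dictionary* is a finite-dimensional space $H$ of real Borel functions on $\mathbb R^d$ that contains the constants. A unit-vector estimator $\hat v$ *uses* $H$ if, under each $P_v$,
$$\pm\hat v=t_v+\frac1n\sum_{i=1}^n\varphi_v(x_i)+o_p(n^{-1/2}).\tag{1}$$
Here $t_v$ is a unit vector, and $\varphi_v$ is centered and square-integrable with all coordinates in $H$.

By the delta method, this covers every differentiable function of the sample averages of square-integrable elements of $H$. Any amount of computation on those averages is allowed. Some regularity is necessary, since a single exact real average can encode a whole histogram.

The asymptotic risk is $\mathcal R(\hat v,v)=E_v\|\varphi_v\|^2$ if $t_v=\pm v$, and $\infty$ otherwise. Thus $\mathcal R/n$ is the asymptotic squared error. Define
$$\mathcal R_d(m)=\inf_{\dim H\le m}\ \inf_{\hat v\text{ using }H}\ \sup_v\mathcal R(\hat v,v),\qquad \mathcal I_d(m)=\frac{d-1}{\mathcal R_d(m)} .$$
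We call $\mathcal I_d(m)/\lambda$ the *optimal efficiency*.

### 3.2 Information in a Dictionary

The risk is governed by
$$i_H(v,u)=\sup\big\{(E_v[hS_{v,u}])^2:\ h\in H,\ E_vh^2\le1\big\}\le\lambda .$$
We write $\mathbb E_u$ for the uniform average over unit vectors $u\perp v$, and $\mathbb E$ when $v$ is uniform as well. The following reduction uses classical arguments, given in Appendix A.

**Proposition 1.**

(a) *If $\hat v$ uses $H$, then $(d-1)/\mathcal R(\hat v,v)\le\mathbb E_u\,i_H(v,u)$ for almost every $v$. It suffices that (1) holds for almost every $v$.*

(b) *If $H$ consists of bounded functions and $i_H(v,u)\ge\iota>0$ for all $v,u$, then $\mathcal I_d(\dim H+d^2)\ge\iota$. This bound is attained by a function of the sample averages alone.*

The proof of (b) gives a root-$n$ consistent pilot $\tilde v$ from $d^2$ averages. If a second pass over the data is allowed, we can discretize the pilot and normalize
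$$\tilde v+\frac1{n\lambda}\sum_{i=1}^n\nu(\tilde v^\top x_i)(I_d-\tilde v\tilde v^\top)x_i .$$
This is Le Cam's one-step estimator (van der Vaart, 1998, Section 5.7), and its risk is $(d-1)/\lambda$. Two passes with $d^2+d$ averages are therefore fully efficient.

## 4 Theoretical Analysis

Under (B), $L^2(p)$ embeds continuously in the tempered distributions. Let $\mathcal B_\Omega$ be the closed subspace of functions whose Fourier transform is supported in $[-\Omega,\Omega]$, where $e^{i\omega s}$ has frequency $\omega$. Let $\Lambda(\Omega)$ be the squared norm of the $L^2(p)$-projection of $\nu$ onto $\mathcal B_\Omega$.

**Theorem 1.** *Assume (A) and (B). If $\log m/(d^{1/3}\log d)\to\tau\in(0,\infty)$ as $d\to\infty$, then*
$$\mathcal I_d(m)\to\Lambda(2\tau^{3/4}).$$

The next theorem gives the loss below this scale.

**Theorem 2.** *Assume (A) and (B). Suppose that the moments of $p$ first differ from those of $\phi$ at order $k$, and that $k+1<\kappa<2k-1$. Then, for all large $d$ and uniformly in $k+1\le\ell\le d^{1/3}$,*
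$$\mathcal R_d(d^\ell)\asymp d\left(\frac d{\ell^3}\right)^{(2k-1-\kappa)/4}.$$

The last theorem does not need power-law tails.

**Theorem 3.** *Assume (A), and let $\alpha>2$ be a non-integer. Then $\mathcal I_d(d^\alpha)$ converges to the squared norm of the projection of $\nu$ onto those polynomials of degree at most $\lfloor\alpha\rfloor-1$ that belong to $L^2(p)$.*

The lower bounds on the risk also hold for typical directions. If $\Lambda^*$ is the limit in Theorem 1 or 3, we prove that
$$\sup_{\dim H\le m}\mathbb E\,(i_H-\Lambda^*)_+\to0.\tag{2}$$
In the setting of Theorem 2, we prove that
$$\sup_{\dim H\le d^\ell}\mathbb E\,i_H\le C(\ell^3/d)^{(2k-1-\kappa)/4}.\tag{3}$$

The exponents arise as follows. A good test function should stay small when $|s|$ is large. Without knowing $v$, a dictionary can detect a large $|s|$ through $\|x\|^2$. Since $\|x\|^2$ fluctuates by $\sqrt d$, this gives only the soft cutoff $e^{-s^4/(4d)}$. Under that weight, polynomials of degree $L$ reach the frequency $(16L^3/(27d))^{1/4}$ near the origin.

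For $L\asymp d^{1/3}$, the full space of polynomials has dimension $d^{(2/3+o(1))L}$. A random projection compresses the part that is needed to dimension $d^{(1/3+o(1))L}$. The main step of the proof shows that no other dictionary does better. Appendix B contains the full argument.

## 5 Illustration on Super-Gaussian Signals

**Student signal.** The unit-variance $t_5$ density is $p(s)=(24\sqrt3/\pi)(s^2+3)^{-3}$. It has $\kappa=6$, $k=4$, $\nu(s)=s-6s/(s^2+3)$ and $\lambda=1/4$.

**Corollary 1.** *For this signal, $\mathcal R_d(d^\ell)\asymp d^{5/4}\ell^{-3/4}$ for large $d$ and $5\le\ell\le d^{1/3}$. For each $\tau>0$,*
$$\mathcal I_d\big(d^{\tau d^{1/3}}\big)/\lambda\to1-\exp(-4\sqrt3\,\tau^{3/4}).$$

*Proof.* Only $\Lambda$ has to be computed. Put
$$e(s)=(s+i\sqrt3)^3e^{-i\Omega s},\qquad r(s)=\frac{-3e(s)}{e(i\sqrt3)(s-i\sqrt3)} .$$
The poles of $\nu-2\operatorname{Re}r$ cancel, so this function belongs to $\mathcal B_\Omega$.

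For $|\omega|\le\Omega$, the integral $\int e^{i\omega s}rp$ is a multiple of $\int e^{i(\omega-\Omega)s}(s-i\sqrt3)^{-4}ds$. It vanishes on closing the contour in the lower half-plane. In the same way, $\int r^2p=0$. By the density statement in Step 2.3 of Appendix B, $\operatorname{Re}r$ is orthogonal to $\mathcal B_\Omega$. Hence
$$\lambda-\Lambda(\Omega)=2\int|r|^2p=\frac{18\cdot24}{12^3}\,e^{-2\sqrt3\Omega}=\tfrac14e^{-2\sqrt3\Omega}.\qquad\square$$

Adding Gaussian noise of fixed variance to this signal and rescaling preserves (A), $\kappa=6$ and $k=4$. The order $d^{5/4}\ell^{-3/4}$ is therefore unchanged.

**Arbitrarily large losses.** Fix an even $k\ge4$ and a density $p_0\propto(1+s^2)^{-(k+2)/2}$. Choose an even, smooth, compactly supported $\psi$ so that $p_0+\psi$ has the Gaussian moments of orders $0,\dots,k-1$, but not that of order $k$. For small $\varepsilon>0$, the density $(1-\varepsilon)\phi+\varepsilon(p_0+\psi)$ satisfies the conditions of Theorem 2. Every dictionary of polynomial size then loses a factor of order at least $d^{(k-3)/4}$.

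**Laplace signal.** This is the super-Gaussian marginal in the experiments of Sasaki et al. (2016). At unit variance, $\nu(s)=s-\sqrt2\operatorname{sign}s$ and $\lambda=1$. By Theorem 3 and monotonicity in $m$, the optimal efficiency tends to $0$ for $\alpha<4$. For $4<\alpha<6$, projection onto $s^3-6s$ gives the limit $3^2/54=1/6$. The limit is below one for every $\alpha$, because $\nu$ is not a polynomial.

## 6 Application to LSNGCA

**Corollary 2.** *Let the signal be $t_5$, let $v$ be uniform, and fix $b$ and $\delta>0$. Run LSNGCA with the first $b$ sample points as centers, and with positive widths and regularization parameters that depend neither on $n$ nor on the data. Suppose that the largest eigenvalue of $\Gamma^*$ is almost surely simple. Then, for large $d$, with probability at least $1-\delta$ over $v$ and the centers, the conditional risk is at least $c(b,\delta)\,d^{5/4}$.*

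*Proof.* Condition on $x_1,\dots,x_b$. Near the population values, the output is a smooth function of the sample mean, the sample covariance, and the averages of $\psi_{ij}\psi_{i'j'}$, $\partial_j\psi_{ij}$ and $x^{(j')}\psi_{ij}$ at the whitened data.

These functions have locally bounded derivatives of all orders in the whitening parameters and centers, uniformly in $x$. The signal has a finite fourth moment. Taylor expansion therefore gives (1), with $H$ spanned by these functions and the polynomials of degree at most two. Thus $\dim H=O(b^2d^2)$.

Suppose first that the centers are standard Gaussian and independent of $v$. Proposition 1(a), (3) and Markov's inequality give $\Pr(\mathcal R<cd^{5/4})\le Cc$. The actual joint law of $v$ and the centers has density $\prod_{i\le b}f(v^\top x_i)$ with respect to this product law. The distribution of that density does not depend on $d$, so it is uniformly integrable. A sufficiently small $c$ proves the claim. $\square$

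## 7 Conclusion

For one-dimensional signals with even, log-Lipschitz densities and power-law tails, we found the exact limiting efficiency of the best dictionary of size $d^{\tau d^{1/3}}$. For the $t_5$ signal, an asymptotically linear estimator with a fixed dictionary can reach squared error $O(d/n)$ if and only if $\log m\gtrsim d^{1/3}\log d$. One adaptive step reduces the requirement to $O(d^2)$ averages. Sub-Gaussian signals and joint limits in $n$ and $d$ are not covered here.

## Appendix A: Proof of Proposition 1

**(a)** We first show regularity almost everywhere, as in Lemma 8.10 of van der Vaart (1998). Let $V$ be the set of directions at which $\hat v$ is consistent, and take a chart $v=v(\theta)$. For bounded continuous $g$, the functions
$$g_n(\theta)=1_V(v)\,E_v\,g\big(\sqrt n(\hat v\hat v^\top-vv^\top)\big)$$
converge in $L^1_{\rm loc}$ by (1). Translation is continuous in $L^1_{\rm loc}$, so $g_n(\theta+e/\sqrt n)$ has the same limit for each coordinate vector $e$. Along a subsequence, this holds almost everywhere for a countable determining family of $g$ that includes $g=1$.

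Hence, for almost every $v\in V$, the limit law of the error is the same under $\theta$ and under $\theta+e/\sqrt n$. By Le Cam's third lemma, the two laws differ by the shift $\delta v^\top+v\delta^\top$, where $\delta=E_v[\varphi_vS_{v,u}]-u$ and $u=\partial_ev$. So $\delta=0$, and by linearity this holds for all $u\perp v$.

For unit $u$, it follows that $1\le i_H(v,u)\,E_v(u^\top\varphi_v)^2$. Averaging over $u$ and using Jensen's inequality gives $\mathcal R/(d-1)\ge1/\mathbb E_ui_H$.

**(b)** The mean of $xx^\top e^{-t\|x\|^2}$ is $\beta_0I_d+\beta_1vv^\top$, where $\beta_1$ is a positive multiple of $E[(s^2-(1+2t)^{-1})e^{-ts^2}]$. If this vanished for all $t>0$, then $Ee^{-ts^2}=(1+2t)^{-1/2}$ and $p=\phi$, contrary to (A). For a suitable $t$, an extreme eigenvector $\tilde v$ of the sample average is therefore root-$n$ consistent up to sign.

Let $\mathbf h$ be a basis of $H$ modulo almost everywhere constant functions. Denote its mean by $\mu(v)$, its covariance by $\Sigma(v)$, and the tangential derivative of $\mu$ by $\mathbf D(v)$. These are continuous, $\Sigma$ is invertible, and $\mathbf J=\mathbf D^\top\Sigma^{-1}\mathbf D$ satisfies $u^\top\mathbf Ju=i_H(v,u)$. With $\mathbf A=\mathbf J^+\mathbf D^\top\Sigma^{-1}$, take
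$$\hat v\propto\tilde v+\mathbf A(\tilde v)\Big(\frac1n\sum_i\mathbf h(x_i)-\mu(\tilde v)\Big).$$
Expanding $\mu$ gives (1) with $t_v=v$ and $\varphi_v=\mathbf A(v)(\mathbf h-\mu(v))$. The risk is $\operatorname{tr}\mathbf J^+\le(d-1)/\iota$. $\square$

## Appendix B: Proofs of Theorems 1–3

### B.1 Part One: Lower Bounds on the Risk

By Proposition 1(a), it suffices to prove (2) and (3).

#### Step 1.1

We first condition on $\rho=\|x\|^2$. Let $\sigma_\rho$ be the uniform law on the corresponding sphere, and let $\chi_d$ be the $\chi^2_d$ density. Then $dP_v=f(s)\,d\sigma_\rho\,\chi_d(\rho)d\rho$, where $s=v^\top x$. The identity $y\chi_{d-1}(y)=(d-1)\chi_{d+1}(y)$ gives
$$\int g(s)(u^\top x)^2f\,d\sigma_\rho=\int g\,p\,w_\rho\,ds,\tag{4}$$
where
$$w_\rho(s)=\frac{\chi_{d+1}(\rho-s^2)}{\chi_d(\rho)}=\frac{\sqrt{\rho/2}\,\Gamma(d/2)}{\Gamma((d+1)/2)}\Big(1-\frac{s^2}\rho\Big)_+^{(d-1)/2}e^{s^2/2}.$$
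Note that $\int w_\rho(s)\chi_d(\rho)d\rho=1$ for each $s$.

Let $I_\rho(v,u)$ be the supremum of $(\int hS_{v,u}f\,d\sigma_\rho)^2$ over $h\in H$ with $\int h^2f\,d\sigma_\rho\le1$. The Cauchy–Schwarz inequality gives
$$i_H\le\int I_\rho\,\chi_d(\rho)d\rho,\qquad I_\rho\le\int\nu^2pw_\rho .\tag{5}$$

Write $\rho=d+\eta\sqrt d$. Under $\chi_d$, we have $\Pr(|\eta|>t)\le2e^{-t^2/8}$ for $0<t<\sqrt d$. Applying the same bound to $\chi^2_{d+1}$ gives, for $1\le K\le\log d$,
$$\int_{|\eta|>K}I_\rho\,\chi_d(\rho)d\rho\le Ce^{-cK^2}+\int_{|s|>d^{1/4}}\nu^2p.\tag{6}$$

Uniformly in $|\eta|\le\log d$ and complex $|z|\le d^{2/5}$, the analytic continuation of $w_\rho$ satisfies
$$\log w_\rho(z)=o(1)+O\Big(\frac{(1+|\eta|)|z|^2}{\sqrt d}\Big)-(1+o(1))\frac{z^4}{4d}.\tag{7}$$
Hence there is an absolute constant $C_0$ such that, for each $\varepsilon>0$, all large $d$ and real $s$ in this range,
$$w_\rho(s)\ge\tfrac12\exp\Big(-\frac{C_0(1+\eta^2)}\varepsilon-(1+\varepsilon)\frac{s^4}{4d}\Big).\tag{8}$$
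For fixed $K$ and $|\eta|\le K$, we have $w_\rho\to1$ locally uniformly. The inequality $\log(1-y)\le-y-y^2/2$ also gives $w_\rho\le C_K$ on all of $\mathbb R$.

#### Step 1.2

Next, we show that every dictionary looks polynomial along a typical direction. The approximation must be uniform far into the Gaussian tails, where a bound in $L^2(\sigma_\rho)$ would not suffice.

**Lemma 1.** *Let $d\ge10$, $\rho\in[d/2,2d]$, $\dim H\le m$, $L\in\mathbb N$ and $0<a\le\sqrt\rho/2$. There is a function $\Delta(v,u)\ge0$ with*
$$(\mathbb E\Delta^2)^{1/2}\le CL\sqrt{m/d}\,\Big((a+\sqrt L)\sqrt{2/d}\Big)^L$$
*and the following property. For every $h\in H$ with $\int h^2f\,d\sigma_\rho\le1$, there are a function $q$ and a real polynomial $Q$ of degree less than $L$ such that*
$$\int q^2pw_\rho\le1,\qquad\int hS_{v,u}f\,d\sigma_\rho=\int q\nu pw_\rho,\qquad|q-Q|\le\Delta\ \text{ a.e. on }[-a,a].$$

*Proof.* Let $q(s)u^\top x$ be the $L^2(\sigma_\rho)$-projection of $h$ onto the functions of this form. Since $f$ and $\nu$ are bounded on the sphere, the residual is orthogonal to $fq\,u^\top x$ and to $fS_{v,u}$. With (4), this proves the first two assertions.

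Put $r=\sqrt\rho$. Let $G_j$ be the Gegenbauer polynomial of degree $j$ and index $d/2$, normalized by $G_j(1)=1$. Let $N_{d,j}$ be the dimension of the spherical harmonics of degree $j$ in $\mathbb R^d$. The functions of the above form have the orthonormal basis
$$Y_j(x)=c_jG_j(s/r)\,u^\top x/r,\qquad c_j^2=dN_{d+2,j},\qquad j\ge0 .$$
Each $Y_j$ is a spherical harmonic of degree $j+1$, and
$$q(s)=r^{-1}\sum_{j\ge0}c_j\langle h,Y_j\rangle G_j(s/r).$$
Let $Q$ be the sum over $j<L$.

Let $\Pi$ project onto the square-integrable restrictions of elements of $H$ to the sphere. Since $\inf f>0$, we have $|\langle h,Y_j\rangle|\le C\|\Pi Y_j\|$. By Schur's lemma, $\mathbb E[Y_j\otimes Y_j]$ is $1/N_{d,j+1}$ times the projection onto the harmonics of degree $j+1$. Taking the trace against $\Pi$ gives
$$c_j^2\,\mathbb E\|\Pi Y_j\|^2\le m\frac{dN_{d+2,j}}{N_{d,j+1}}=m\frac{(j+1)(j+d-1)}{d-1}\le m(j+1)^2.\tag{9}$$

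Laplace's formula states that $G_j(t)=E(t+i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d+1}$. Put $t_0=a/r$ and $\gamma^2=t_0^2+(1-t_0^2)\xi^2$. Then $|G_j(t)|\le E\gamma^j$ for $|t|\le t_0$, so we may take
$$\Delta=Cr^{-1}\sum_{j\ge L}c_j\|\Pi Y_j\|\,E\gamma^j .$$
Minkowski's inequality and (9) give
$$(\mathbb E\Delta^2)^{1/2}\le C\sqrt{m/d}\;E\sum_{j\ge L}(j+1)\gamma^j\le CL\sqrt{m/d}\;E\frac{\gamma^L}{(1-\gamma)^2}.$$
Now $1-\gamma\ge\frac38(1-\xi^2)$ and $E(1-\xi^2)^{-4}\le C$. Also $\|\gamma\|_{2L}\le t_0+\|\xi\|_{2L}\le(a+\sqrt L)\sqrt{2/d}$. The Cauchy–Schwarz inequality completes the proof. $\square$

#### Step 1.3

We now bound the frequencies that such a polynomial can reach. The link between weighted polynomials and entire functions of exponential type is classical (see Ganzburg, 2008). We prove the form needed here directly.

**Lemma 2.** *Let $Q$ be a real polynomial of degree at most $L$, let $a\ge1$ and $A\ge0$, and put*
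$$N^2=\int_{-a}^aQ(s)^2(1+|s|)^{-\kappa}e^{-2A(s/a)^4}ds .$$
*For $|z|\le a/2$ with $y=\operatorname{Im}z\ne0$,*
$$|Q(z)|\le CN|y|^{-1/2}(1+|z|)^{\kappa/2}\exp\Big(\frac{L+A/2}a|y|+C(L+A)\frac{|z|^3}{a^3}\Big),$$
*where $C$ depends only on $\kappa$.*

*Proof.* By symmetry, assume $y>0$. Write $z=a\sin\zeta$ and $\omega=e^{i\zeta}$, and put $U(\omega)=\frac38-\frac12\omega^2+\frac18\omega^4$. The function
$$F(\omega)=\omega^LQ\Big(a\frac{\omega-\omega^{-1}}{2i}\Big)\,\frac{1+\omega^2}2\,\Big(1+a\frac{1-\omega^2}2\Big)^{-\kappa/2}e^{-AU(\omega)}$$
is analytic on the closed unit disk.

For real $\zeta$, we have $\operatorname{Re}U=\sin^4\zeta$, $|1+\omega^2|/2=|\cos\zeta|$ and $|1+a(1-\omega^2)/2|\ge\max(1,|z|)$. Thus $\int_0^{2\pi}|F|^2d\zeta\le CN^2/a$. Applying the Cauchy–Schwarz inequality to the Taylor series of $F$ gives, at the point in the statement,
$$|F(\omega)|^2\le\frac{CN^2}{a(1-|\omega|^2)}\le\frac{CN^2}y .$$

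At this point, $|1+\omega^2|\ge c$ and $|1+a(1-\omega^2)/2|=|1-i\omega z|\le1+|z|$. Moreover,
$$|\omega|^{-L}=e^{L\operatorname{Im}\zeta},\qquad U(\omega)=-i\zeta/2+O(|\zeta|^3),\qquad\zeta=z/a+O(|z/a|^3).$$
Solving for $Q(z)$ proves the bound. $\square$

We apply Lemma 2 to the polynomial of Lemma 1, with $A=(1+\varepsilon)a^4/(8d)$ and $a\le d^{2/5}$. By (B) and (8),
$$N\le C\Delta+C\exp\big(C_0(1+\eta^2)/(2\varepsilon)\big).\tag{10}$$

#### Step 1.4

We prove (2) for Theorem 1. Fix $K$, $\varepsilon>0$ and $\tau'>\tau$, and put
$$L=\lceil3\tau'd^{1/3}\rceil,\qquad a=2\tau'^{1/4}d^{1/3}.$$
The bound in Lemma 1 is $d^{-(\tau'-\tau+o(1))d^{1/3}/2}$. So there is a sequence $\delta_d\to0$ with $\Pr(\Delta>\delta_d)\to0$, uniformly in $H$ and $|\eta|\le K$.

Consider any sequence of pairs $(q_d,Q_d)$ from Lemma 1, with $d\to\infty$, $|\eta|\le K$ and $\Delta\le\delta_d$. Then $N$ is bounded by (10), and
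$$\frac{L+A}{a^3}\to0,\qquad\frac{L+A/2}a\to\Omega':=(2+\varepsilon/2)\tau'^{3/4}.$$
Averaging Lemma 2 over unit disks removes the integrable factor $|y|^{-1/2}$. By Montel's theorem, a subsequence of $Q_d$ converges locally uniformly to an entire function $q$ with
$$|q(z)|\le C(1+|z|)^{\kappa/2}e^{\Omega'|\operatorname{Im}z|}.$$

Fatou's lemma gives $\int q^2p\le1$, and the Paley–Wiener–Schwartz theorem gives $q\in\mathcal B_{\Omega'}$. The part of $\int q_d\nu pw_\rho$ over $|s|>T$ is at most $(C_K\int_{|s|>T}\nu^2p)^{1/2}$ in absolute value. Hence $\int q_d\nu pw_\rho\to\int q\nu p$ along the subsequence, and the square of this limit is at most $\Lambda(\Omega')$.

Since the sequence was arbitrary, $I_\rho\le\Lambda(\Omega')+o(1)$ uniformly on $\{\Delta\le\delta_d,\ |\eta|\le K\}$. For all $|\eta|\le K$, we also have $I_\rho\le C_K\lambda$. Equations (5) and (6) now give
$$\limsup_{d\to\infty}\ \sup_H\ \mathbb E(i_H-\Lambda(\Omega'))_+\le Ce^{-cK^2}.$$
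Let $K\to\infty$, and then let $\Omega'\downarrow2\tau^{3/4}$. The closed spaces $\mathcal B_{\Omega'}$ decrease to $\mathcal B_{2\tau^{3/4}}$, so $\Lambda(\Omega')\to\Lambda(2\tau^{3/4})$. This proves (2).

For Theorem 3, take $L=\lfloor\alpha\rfloor$ and $a=\log d$. The bound in Lemma 1 is $O(d^{(\alpha-L-1)/2}\log^Ld)$, which tends to zero. The $Q_d$ have bounded degree and are bounded in $L^2[-1,1]$, so a subsequence converges to a polynomial $q$ of degree less than $L$. Fatou's lemma and the tail bound apply as before and give (2).

#### Step 1.5

We prove (3). Put
$$L=\lceil7\kappa\ell\rceil,\qquad a=(dL)^{1/4},\qquad R=\frac a{6L}\asymp(d/\ell^3)^{1/4}.$$
If $R<1$, then (3) follows from $i_H\le\lambda$. We therefore assume $1\le R\le d^{1/4}$. Since $(a+\sqrt L)\sqrt{2/d}\le d^{-1/7}$ for large $d$, Lemma 1 gives $\mathbb E\Delta^2\le d^{-\kappa}$.

Let $|\eta|\le\log d$ and take $\varepsilon=40C_0$ in (10). The exponential factor in Lemma 2 is bounded for $|z|\le3R$. Averaging over disks of radius $R$ gives $|Q(z)|\le CNR^{(\kappa-1)/2}$ for $|z|\le2R$. By (7), $|w_\rho(z)|\le Ce^{C|\eta|}$ there. So $Qw_\rho$ is analytic on this disk and bounded by
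$$M=C(1+\Delta)e^{\eta^2/40}R^{(\kappa-1)/2}.$$

Since $\kappa>k+1$, we have $\int|s|^{k-1}|\nu|p<\infty$. Integration by parts gives
$$\int s^j\nu p=Es^{j+1}-jEs^{j-1},\tag{11}$$
with the last term omitted for $j=0$. This vanishes for $j\le k-2$ and is nonzero for $j=k-1$.

Let $T$ be the Taylor polynomial of $Qw_\rho$ at zero of degree $k-2$. By Cauchy's estimates, $CM|s/R|^{k-1}$ bounds $|Qw_\rho-T|$ for $|s|\le R$ and bounds $|T|$ for $|s|>R$. Since $\int T\nu p=0$,
$$\Big|\int_{|s|\le R}Q\nu pw_\rho\Big|\le CMR^{1-k}.$$
Using $|q-Q|\le\Delta$ on $[-R,R]$ and the Cauchy–Schwarz inequality outside, we obtain
$$I_\rho\le Ce^{\eta^2/20}\big\{(1+\Delta)^2R^{\kappa+1-2k}+\Delta^2\big\}+3\int_{|s|>R}\nu^2pw_\rho .$$

Integrate this against $\chi_d$ over $|\eta|\le\log d$, and add (6) with $K=\log d$. As $\int_{|s|>R}\nu^2p\le CR^{3-\kappa}$,
$$\mathbb E\,i_H\le C\big(R^{\kappa+1-2k}+d^{-\kappa}+R^{3-\kappa}+e^{-c\log^2d}\big).$$
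The first term dominates, because $3-\kappa<\kappa+1-2k<0$ and $1\le R\le d^{1/4}$. This proves (3).

### B.2 Part Two: Construction of Optimal Dictionaries

By Proposition 1(b), it suffices to construct bounded dictionaries with enough information for every $v,u$.

#### Step 2.1

For $K\ge0$, let $\mathbb B=\{\|x\|^2\le d+1+K\sqrt d\}$. Given a polynomial $Q$, put
$$h_{v,u}(x)=Q(v^\top x)\,u^\top x\,1_{\mathbb B}(x).$$
By (4),
$$E_v[h_{v,u}S_{v,u}]=\int Q\nu pW,\qquad E_vh_{v,u}^2=\int Q^2pW,\tag{12}$$
where $W(s)=\Pr(\chi^2_{d+1}\le d+1+K\sqrt d-s^2)$. The central limit theorem and the Chernoff bound for the lower tail give
$$W(s)\to\pi_K:=\Pr(N(0,2)\le K),\qquad W(s)\le\exp\Big(-\frac{(s^2-K\sqrt d)_+^2}{4(d+1)}\Big).\tag{13}$$

For Theorem 3, let $Q$ be the projection in its statement, which we may assume to be nonzero. Let $H$ be spanned by the constants and the products of $1_{\mathbb B}$ with the monomials of degree at most $\lfloor\alpha\rfloor$. It has dimension $O(d^{\lfloor\alpha\rfloor})$ and contains every $h_{v,u}$. Dominated convergence in (12) gives $i_H\ge\pi_K\int Q^2p-o(1)$. Letting $K\to\infty$ proves Theorem 3.

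#### Step 2.2

For Theorem 2, take $K=0$, and let $L$ be the largest odd integer with $(k-1)L+2\le\ell$. Let $T_L$ be the Chebyshev polynomial, with its sign chosen so that $T_L'(0)=L$. Put
$$a=(16kdL)^{1/4},\qquad R=a/L\asymp(d/\ell^3)^{1/4},\qquad Q(s)=\big(R\,T_L(s/a)\big)^{k-1}.$$
The constants and the truncated monomials of degree at most $\ell-1$ span a dictionary that contains every $h_{v,u}$. Its dimension is at most $d^\ell-d^2$ for large $d$.

For $|t|\le1$, we have $|T_L(t)|\le\min(L|t|,1)$. For $t=|s|/a>1$, (13) gives $T_L(t)^{2k-2}W(s)\le(2te^{-t^4})^{2kL}\le1$. Hence
$$Q^2W\le\min(|s|,R)^{2k-2},\qquad\int Q^2pW\le CR^{2k-1-\kappa}.$$

Along any sequence with $R\to\infty$, we have $d\to\infty$ and $Q(s)\to s^{k-1}$. Dominated convergence and (11) give $\int Q\nu pW\to\frac12\int s^{k-1}\nu p\ne0$.

Thus $i_H\ge cR^{\kappa+1-2k}$ whenever $\ell\le c_0d^{1/3}$, for a small constant $c_0$. The remaining values of $\ell$ follow because $\mathcal R_d(m)$ is nonincreasing in $m$. This proves Theorem 2.

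#### Step 2.3

For Theorem 1, we first approximate band-limited functions by polynomials. Let $PW_{\Omega'}$ denote the functions in $L^2(ds)$ with spectrum in $[-\Omega',\Omega']$.

The union of these spaces over $\Omega'<\Omega$ is dense in $\mathcal B_\Omega$. To see this, replace $q\in\mathcal B_\Omega$ by $q(ts)g(\delta s)$, where $g$ is a band-limited Schwartz function with $g(0)=1$. Let $\delta\downarrow0$, and then let $t\uparrow1$. Convergence in $L^2(p)$ follows from dominated convergence and from the continuity of dilation under (B).

We use bulk universality for the quartic weight (Deift et al., 1999). Let $\mathsf K_L$ be the kernel of the orthogonal projection in $L^2(dt)$ onto $\{Q(t)e^{-Lt^4/2}:\deg Q<L\}$. The equilibrium density is $\pi^{-1}(2t^2+\beta^2)\sqrt{\beta^2-t^2}$ with $\beta^4=4/3$, so its value at zero is $\psi_0=(4/3)^{3/4}/\pi$. The theorem states that, locally uniformly in real $t,t'$,
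$$\frac1{L\psi_0}\mathsf K_L\Big(\frac t{L\psi_0},\frac{t'}{L\psi_0}\Big)\to\frac{\sin\pi(t-t')}{\pi(t-t')}.$$

Fix $0<\tau'<\tau$ and $\varepsilon>0$. Put $L=\lfloor3\tau'd^{1/3}\rfloor$ and $D=(1+\varepsilon)(d+1)$. After the change of variable $s=(4DL)^{1/4}t$, the projection kernel $\tilde{\mathsf K}$ of $\{Qe^{-s^4/(8D)}:\deg Q<L\}$ satisfies
$$\tilde{\mathsf K}(s,s')\to\frac{\sin\Omega'(s-s')}{\pi(s-s')},\qquad\Omega'=\lim\frac{\pi L\psi_0}{(4DL)^{1/4}}=\frac{2\tau'^{3/4}}{(1+\varepsilon)^{1/4}}.$$
Moreover, $\int\tilde{\mathsf K}(s,s')^2ds=\tilde{\mathsf K}(s',s')\to\Omega'/\pi$, which is the squared norm of the limit. The convergence therefore holds in $L^2(ds)$ for each $s'$.

These limits span a dense subspace of $PW_{\Omega'}$. So for each nonzero real $q\in PW_{\Omega'}$, there are polynomials $Q_d$ of degree less than $L$ with
$$Q_de^{-s^4/(8D)}\to q\quad\text{in }L^2(ds).\tag{14}$$
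By (13), $We^{s^4/(4D)}$ is uniformly bounded and tends pointwise to $\pi_K$. Since $p$ is bounded, it follows that
$$\int Q_d\nu pW\to\pi_K\int q\nu p,\qquad\int Q_d^2pW\to\pi_K\int q^2p.\tag{15}$$

#### Step 2.4

Finally, we compress the dictionary by a random projection, in the manner of Ben-David et al. (2002) and Kar and Karnick (2012). The saving comes from the small coefficients of $Q_d=\sum_{j<L}b_js^j$.

By (14), $\int_{-1}^1Q_d(d^{1/3}t)^2dt\le C^L$. Expansion in Legendre polynomials then gives $|b_j|\le C^Ld^{-j/3}$. For $Q=Q_d$, write $h_{v,u}(x)=\langle\mathbf a_{v,u},\Psi(x)\rangle$, where
$$\mathbf a_{v,u}=\bigoplus_{j<L}v^{\otimes j}\otimes u,\qquad\Psi(x)=1_{\mathbb B}(x)\bigoplus_{j<L}b_jx^{\otimes(j+1)}.$$
For large $d$, we have $\|x\|^2\le2d$ on $\mathbb B$. After enlarging $C$, this gives $\|\mathbf a_{v,u}\|\,\|\Psi(x)\|\le G:=C^Ld^{L/6}$.

Let $\mathbf Z$ have $M=\lceil d^4G^2\rceil$ rows and independent $N(0,1/M)$ entries. For fixed $v,u,x$, polarization and the chi-square tail bound give
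$$\Pr\big(|\langle\mathbf Z\mathbf a_{v,u},\mathbf Z\Psi(x)\rangle-h_{v,u}(x)|>1/d\big)\le4e^{-d^2/8}.$$

The matrix $\mathbf Z$ has at most $2d^L$ columns, so $\|\mathbf Z\|^2\le4d^L$ with probability at least $1/2$. On that event, the error is $d^{O(L)}$-Lipschitz in $(v,u,x)$ for $x\in\mathbb B$. A net of mesh $d^{-CL}$ for these variables has $\exp(O(dL\log d))=e^{o(d^2)}$ points. By a union bound, some $\mathbf Z$ makes the error at most $2/d$ for all $v,u,x$.

Let $H$ be spanned by the constants and the coordinates of $\mathbf Z\Psi$. Its elements are bounded, and for large $d$,
$$\dim H+d^2\le d^{(\tau'+o(1))d^{1/3}}\le m .$$
It contains a function uniformly within $2/d$ of each $h_{v,u}$. Equations (12) and (15), with Proposition 1(b), yield
$$\liminf_{d\to\infty}\mathcal I_d(m)\ge\pi_K\frac{(\int q\nu p)^2}{\int q^2p}.$$
Let $K\to\infty$, and take the supremum over $q\in PW_{\Omega'}$ and $\Omega'<2\tau^{3/4}$. By the density statement in Step 2.3, this supremum is $\Lambda(2\tau^{3/4})$. This proves Theorem 1. $\square$
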